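\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=2.4cm,right=2.4cm,top=2.4cm,bottom=2.4cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\zeta}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\ip}[2]{( {#1} \mid {#2} )}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{assumption}[thrm]{Assumption}
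\newtheorem{rmrk}[thrm]{Remark}

\begin{document}

\title[Exponential Stability of Serially Connected Beams]{A Short Proof of Uniform Exponential Stability for Serially Connected Inhomogeneous Euler-Bernoulli Beams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{93D15, 35B35, 35G46, 34B09}
\keywords{Euler-Bernoulli beam, serially connected beams, exponential stabilisation, frequency domain method, positivity.}

\begin{abstract}
We give a short proof of B.~Augner's theorem on the uniform exponential stability of a finite chain of Euler-Bernoulli beams with piecewise Lipschitz, uniformly positive coefficients. The boundary and junction feedback is subject to his passivity and internal stability assumptions. If the dissipation dominates three of the four boundary values at one end and one at the other end, we show that the system is uniformly exponentially stable exactly when it has no non-zero equilibrium. The proof uses no multipliers, and it does not need the monotonicity condition at the junctions which the original theorem assumes.
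\end{abstract}

\maketitle

\section{Introduction}

Long flexible structures are often assembled from segments of different material and cross section, and are damped at one end only. The standard linear model is a chain of Euler-Bernoulli beams,
\begin{equation}
 \rho(\z)\omega_{tt}(t,\z)+(EI(\z)\omega_{\z\z})_{\z\z}(t,\z)=0,
 \qquad t\ge0,\quad \z\in I_j:=(l^{j-1},l^j),\quad j=1,\dots,m,
 \tag{EB}\label{EB}
\end{equation}
with $0=l^0<l^1<\dots<l^m=L$, mass per unit length $\rho$ and flexural rigidity $EI$. One asks whether the energy
\[
 H(t)=\frac12\int_0^L\rho|\omega_t|^2+EI|\omega_{\z\z}|^2\dd\z
\]
decays at an exponential rate, uniformly in the initial data. Earlier answers rest on three techniques.
\begin{enumerate}
 \item \emph{Lyapunov functions.} Chen, Delfour, Krall and Payre \cite{CDKP} treated chains of homogeneous beams under a monotonicity condition. As one crosses a junction, moving away from the damper, $\rho$ must not increase and $EI$ must not decrease.
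 \item \emph{Spectral asymptotics.} Guo \cite{Guo} used Riesz bases for a single beam with smooth coefficients. Mercier and R\'egnier \cite{MR} obtained exponential stability for a chain of homogeneous beams from a spectral gap and an observability inequality.
 \item \emph{Resolvent estimates.} Chen, Krantz, Ma, Wayne and West \cite{CKMWW} estimated the explicit resolvent of a single homogeneous beam, and Ammari and Mercier \cite{AM} that of a chain of strings with arbitrary densities. For port-Hamiltonian systems of first order there are now characterisations of exponential stability \cite{TW,KW}. The beam equation, however, is a port-Hamiltonian system of second order.
\end{enumerate}
The closest earlier work is Augner's paper \cite{Aug}, which uses the third technique and builds on \cite{AJ}. Its main result, \cite[Theorem 3.7]{Aug}, extends \cite{CDKP} to dynamic controllers and to coefficients of the following class, and it keeps the monotonicity condition.

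\begin{assumption}[Regularity of the physical parameters]\label{ass:R}
On each $I_j$, the functions $\rho$ and $EI$ are Lipschitz continuous and bounded below by a positive constant.
\end{assumption}

The proof in \cite{Aug} starts from a multiplier identity taken from \cite{Thesis}. It then disposes of eight groups of boundary and junction terms by an interpolation estimate, by the choice of the multiplier, and by monotonicity.

Our proof replaces these steps by one observation. After a positive diagonal change of variables, the resolvent equation at frequency $\pm k^2$ reads
\[
 Y'=kp\,SY+\text{lower order terms},
\]
where $p$ is a positive function and $S$ is the cyclic shift on $\C^4$. The mean of the four entries of $Y$ grows at a rate of order $k$, so it is small at the left end of every beam. The deviation from the mean obeys a Gronwall estimate from left to right, uniformly in $k$. At a junction, $Y$ is essentially multiplied by a positive diagonal matrix, and such a matrix cannot turn a non-zero constant vector into a vector of mean zero. Smallness therefore passes from each beam to the next.

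The result is Theorem \ref{thm:exp}. It keeps the regularity and feedback assumptions of \cite{Aug}, drops the monotonicity condition, and requires the dissipation to dominate any three boundary values at $0$ and any one at $L$. It then says that uniform exponential stability is equivalent to the absence of non-zero equilibria. It contains both Theorem 3.4 and Theorem 3.7 of \cite{Aug}. For homogeneous beams we claim no priority for dropping monotonicity, cf.\ \cite{MR}.

Several ingredients are known. Separating the modes of the leading matrix, and integrating each in a direction in which it does not grow, is the classical device of Birkhoff \cite{Bir} and Levinson \cite{Lev}. Imaginary eigenvalues are excluded by the positivity argument of Leighton and Nehari \cite[Lemma 2.1]{LN}, a version of which is also used in \cite{Aug}. The setting and the elimination of the controller state follow \cite{Aug}. Our contribution is Proposition \ref{prop:high}, in which positivity also yields the high frequency estimate across the junctions. No result of \cite{Aug,Thesis,AJ} is used. From semigroup theory we need the following two theorems, for an operator $\cA$ on a complex Hilbert space.
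\begin{itemize}
 \item \emph{Lumer-Phillips} \cite[Section II.3]{EN}. If $\cA$ is dissipative and $1-\cA$ is surjective, then $\cA$ is densely defined and generates a contraction semigroup.
 \item \emph{Gearhart-Pr\"uss-Huang} \cite{Hua,Pru}. If $\cA$ generates a contraction semigroup, and if $(\ii\beta-\cA)^{-1}$ exists and is bounded uniformly in $\beta\in\R$, then the semigroup is uniformly exponentially stable.
\end{itemize}

Section \ref{sec:wp} introduces the closed loop operator and shows that it is a generator. Section \ref{sec:stab} proves the stability theorem and applies it to static feedback. Section \ref{sec:concl} contains closing comments.

\section{Well-posedness}\label{sec:wp}

Assumption \ref{ass:R} is in force throughout. Scalars are complex, and real systems are covered by complexification. As the state we take the velocity and the bending moment,
\[
 x=(v,M)=(\omega_t,EI\omega_{\z\z}).
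\]
In the notation of \cite{Aug} this is $\mathcal Hx$, before the beams are rescaled to unit length. Let $X=L_2(0,L;\C^2)$ with $\norm{x}_X^2=\int_0^L\rho|v|^2+|M|^2/EI\dd\z$. Let $H^2_{\mathrm{pw}}$ be the space of functions which are $H^2$ on each $I_j$. Derivatives are taken on each $I_j$ separately. Then \eqref{EB} becomes $\dot x=\fA x$ with
\[
 \fA x=(-M''/\rho,\;EI\,v''),\qquad D(\fA)=(H^2_{\mathrm{pw}})^2.
\]
We write $\tau x=(v,v',M,M')$ and call its entries at $0$ and $L$ \emph{traces}. The jump of a function $\varphi$ at $l^j$ is $[\varphi]_j=\varphi(l^j-)-\varphi(l^j+)$. Integration by parts gives the power balance
\begin{equation}\label{eq:power}
 \Re\ip{\fA x}{x}_X=P(L)-P(0)+\sum_{j=1}^{m-1}[P]_j,
 \qquad P=\Re\big(-M'\,\overline{v}+M\,\overline{v'}\big).
\end{equation}

\begin{dfntn}[Control and observation operators]\label{def:ports}
At each junction $l^j$, $1\le j\le m-1$, choose one member $\varphi_1$ of the pair $(v,-M')$ and one member $\varphi_2$ of the pair $(v',M)$. Call the remaining members $\psi_1$ and $\psi_2$, and put
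\[
 \fB_0^jx=[\varphi]_j,\qquad \fB^jx=[\psi]_j,\qquad
 \fC^jx=\tfrac12\big(\varphi(l^j-)+\varphi(l^j+)\big),
\]
where $\varphi=(\varphi_1,\varphi_2)$ and $\psi=(\psi_1,\psi_2)$. Let $\fB^0x,\fC^0x\in\C^2$ be linear functions of $\tau x(0)$, and let $\fB^mx,\fC^mx\in\C^2$ be linear functions of $\tau x(L)$. Finally, set $\fB_0=(\fB_0^j)_{j=1}^{m-1}$, $\fB=(\fB^j)_{j=0}^m$ and $\fC=(\fC^j)_{j=0}^m$.
\end{dfntn}

The four possible choices at a junction are the four types of interconnection in \cite[Section 2]{Aug}. For each of them, $\fB_0x=0$ implies
\begin{equation}\label{eq:junction}
 |[\tau x]_j|=|\fB^jx|\quad\text{and}\quad[P]_j=\Re\ip{\fB^jx}{\fC^jx},\qquad j=1,\dots,m-1.
\end{equation}
The following assumption thus restricts only the operators at the two ends.

\begin{assumption}[Impedance passivity]\label{ass:P}
$\Re\ip{\fA x}{x}_X\le\Re\ip{\fB x}{\fC x}$ for all $x\in D(\fA)$ with $\fB_0x=0$.
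\end{assumption}

The chain is coupled to a linear controller $(A_c,B_c,C_c,D_c)$ with input and output space $\C^{2(m+1)}$. Its state space $X_c$ is a finite dimensional Hilbert space, possibly $\{0\}$. On $\cX=X\times X_c$, whose elements we denote by $\hat x=(x,x_c)$, the closed loop operator is
\begin{align*}
 \cA\hat x&=(\fA x,\;A_cx_c+B_c\fC x),\\
 D(\cA)&=\{\hat x\in D(\fA)\times X_c:\ \fB_0x=0,\ \fB x=-C_cx_c-D_c\fC x\}.
\end{align*}

\begin{prpstn}[Well-posedness]\label{prop:wp}
If $\cA$ is dissipative, then it generates a contraction semigroup $(\cT(t))_{t\ge0}$ on $\cX$ and has compact resolvent.
\end{prpstn}

\begin{proof}
Let $(f,f_c)\in\cX$. On each beam, $x-\fA x=f$ consists of two linear ordinary differential equations of second order. Its solutions in $D(\fA)$ therefore form an affine space of dimension $4m$. The $4m$ conditions in $D(\cA)$ and the equation $x_c-A_cx_c-B_c\fC x=f_c$ make up a square linear system for these $4m$ parameters and $x_c$. By dissipativity, the homogeneous system has only the trivial solution. Hence $1-\cA$ is surjective, and the Lumer-Phillips Theorem applies. The resolvent maps $\cX$ boundedly into $(H^2_{\mathrm{pw}})^2\times X_c$, which is compactly embedded in $\cX$.
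\end{proof}

\section{Stability properties}\label{sec:stab}

\begin{assumption}[Passive and internally stable controller]\label{ass:C}
All eigenvalues of $A_c$ have negative real part, $\ker D_c\subseteq\ker B_c$, and there is $\kappa_c>0$ such that
\[
 \Re\ip{A_cx_c+B_cu}{x_c}\le\Re\ip{C_cx_c+D_cu}{u}-\kappa_c|D_cu|^2,
 \qquad x_c\in X_c,\ u\in\C^{2(m+1)}.
\]
\end{assumption}

The block diagonal controllers of \cite[Assumption 3.1]{Aug} have these properties. (The last square is omitted there but used afterwards. Without it, scaling forces $D_c=0$, which is a special case.) Adding the inequalities in Assumptions \ref{ass:P} and \ref{ass:C}, with $u=\fC x$, gives
\begin{equation}\label{eq:diss}
 \Re\ip{\cA\hat x}{\hat x}_\cX\le-\kappa_c|D_c\fC x|^2,\qquad\hat x\in D(\cA).
\end{equation}
In particular, Proposition \ref{prop:wp} applies.

\begin{assumption}[Damping]\label{ass:D}
There are $\kappa>0$ and a fixed list $\fR x$ of traces, containing at least three of the four entries of $\tau x(0)$ and at least one entry of $\tau x(L)$, such that
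\[
 \Re\ip{\cA\hat x}{\hat x}_\cX\le-\kappa|\fR x|^2,\qquad\hat x\in D(\cA).
\]
\end{assumption}

Assumptions \ref{ass:P}, \ref{ass:C} and \ref{ass:D} are in force until the end of the proof of Theorem \ref{thm:exp}. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, where $C$ depends on the system but not on the frequency or the state.

\begin{lmm}\label{lem:data}
Let $\beta\in\R$, $\hat x\in D(\cA)$ and $\hat f=(f,f_c)=(\ii\beta-\cA)\hat x$. Then
\[
 |x_c|+|\fR x|+\sum_{j=1}^{m-1}|[\tau x]_j|\lesssim\delta:=\norm{\hat f}_\cX+\norm{\hat f}_\cX^{1/2}\norm{\hat x}_\cX^{1/2}.
\]
\end{lmm}

\begin{proof}
We have $-\Re\ip{\cA\hat x}{\hat x}_\cX=\Re\ip{\hat f}{\hat x}_\cX\le\delta^2$. So $\fR x$ and $D_c\fC x$ are $O(\delta)$, by Assumption \ref{ass:D} and \eqref{eq:diss}. Since $\ker D_c\subseteq\ker B_c$, also $B_c\fC x=O(\delta)$. The resolvent of $A_c$ is bounded on $\ii\R$, hence $x_c=(\ii\beta-A_c)^{-1}(B_c\fC x+f_c)=O(\delta)$. Finally $\fB x=-C_cx_c-D_c\fC x=O(\delta)$, and \eqref{eq:junction} bounds the jumps.
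\end{proof}

Next we rewrite the equation $(\ii\beta-\fA)x=f=(f_1,f_2)$ for $\beta\ne0$. Let $\beta=\sigma k^2$ with $\sigma=\pm1$ and $k>0$, and put
\[
 U=\big(v,\;v'/k,\;\ii\sigma M,\;\ii\sigma M'/k\big).
\]
From $\ii\beta v+M''/\rho=f_1$ and $\ii\beta M-EI\,v''=f_2$ we get, on each beam,
\begin{equation}\label{eq:U}
 U'=k\,\big(U_2,\;U_3/EI,\;U_4,\;\rho U_1\big)+F,
 \qquad F=\tfrac1k\big(0,\;-f_2/EI,\;0,\;\ii\sigma\rho f_1\big).
\end{equation}
This is a cyclic system with positive coefficients.

\begin{prpstn}[Imaginary eigenvalues]\label{prop:eig}
The operator $\cA$ has no eigenvalue in $\ii\R\setminus\{0\}$. If $\hat x\in\ker\cA$, then $x_c=0$, $\fR x=0$, and $v$ and $M$ are affine functions on $[0,L]$.
\end{prpstn}

\begin{proof}
Let $\cA\hat x=\ii\beta\hat x$. By Lemma \ref{lem:data}, $x_c=0$, $\fR x=0$ and $\tau x$ is continuous on $[0,L]$. If $\beta=0$, then $v''=M''=0$, which gives the second assertion.

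Let $\beta\ne0$ and $x\ne0$. Then $U$ is a non-zero continuous solution of \eqref{eq:U} with $F=0$, so $U(0)\ne0$. Three entries of $U(0)$ vanish, and we may normalise the fourth to be $1$. All Picard iterates then have non-negative entries. Hence the entries of $U$ are non-negative and, by \eqref{eq:U}, non-decreasing. One of them is at least $1$. If $U_n>0$ on $(0,L]$, then \eqref{eq:U} shows that $U_{n-1}>0$ on $(0,L]$, with indices taken modulo $4$. So all four entries of $U(L)$ are positive, contrary to $\fR x=0$.
\end{proof}

\begin{thrm}[Uniform Exponential Stability]\label{thm:exp}
Under Assumptions \ref{ass:R}, \ref{ass:P}, \ref{ass:C} and \ref{ass:D}, the following are equivalent.
\begin{enumerate}
 \item There are $C\ge1$ and $\eta<0$ such that $\norm{\cT(t)}\le C\ee^{\eta t}$ for all $t\ge0$.
 \item $\cT(t)\hat x\to0$ as $t\to\infty$, for every $\hat x\in\cX$.
 \item $\ker\cA=\{0\}$.
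\end{enumerate}
These statements hold, in particular, if for each of the functions $v$ and $M$ the list $\fR x$ contains two different traces of that function which are not both derivatives.
\end{thrm}

The proof rests on an estimate which involves no boundary conditions and no controller.

\begin{prpstn}[High frequency estimate]\label{prop:high}
There is $k_0\ge1$ such that, for all $\beta\in\R$ with $|\beta|\ge k_0^2$ and all $x\in D(\fA)$,
\[
 \norm{x}_{L_\infty}\lesssim\norm{(\ii\beta-\fA)x}_X+|\fR x|+\sum_{j=1}^{m-1}|[\tau x]_j|.
\]
\end{prpstn}

\begin{proof}
Denote the right hand side by $r$, and use \eqref{eq:U} with $k\ge1$. Put
\[
 p=(\rho/EI)^{1/4},\qquad
 \Lambda=\diag\Big(1,\frac1p,\frac1{EI\,p^2},\frac1{EI\,p^3}\Big),\qquad Y=\Lambda U.
\]
By Assumption \ref{ass:R}, $p\ge p_0>0$ and $\Lambda$, $\Lambda^{-1}$, $\Lambda'$ are bounded. On each beam, \eqref{eq:U} becomes
\[
 Y'=kp\,SY+h,\qquad SY=(Y_2,Y_3,Y_4,Y_1),\qquad |h|=|\Lambda'U+\Lambda F|\lesssim|Y|+|F|.
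\]
Let $N=\sup|Y|<\infty$ and $\varepsilon=N/k+r$. It suffices to show that $N\le C\varepsilon$. Indeed, for $k\ge2C$ this gives $\norm{x}_{L_\infty}\lesssim N\le2Cr$.

By the definition of $r$, we have $\norm{F}_{L_1}=O(\varepsilon)$. Likewise, three entries of $Y(0)$ and one entry of $Y(L)$ are $O(\varepsilon)$, and
\begin{equation}\label{eq:jump}
 Y(l^j+)=\Delta_jY(l^j-)+O(\varepsilon),\qquad\Delta_j=\Lambda(l^j+)\Lambda(l^j-)^{-1}.
\end{equation}
The matrices $\Delta_j$ are diagonal with positive diagonal entries, and they do not depend on $k$.

Let $e=\frac12(1,1,1,1)$, and split $Y=ze+y$ with $z=\ip{Y}{e}$ and $y\perp e$. Since $Se=S^*e=e$,
\[
 z'=kp\,z+\ip{h}{e},\qquad y'=kp\,Sy+h-\ip{h}{e}e.
\]

\emph{Step 1: the mean, from right to left.} On any beam $I_j=(a,b)$, variation of constants gives
\begin{equation}\label{eq:z}
 |z(\z)|\le\ee^{-kp_0(b-\z)}|z(b-)|+\int_\z^b\ee^{-kp_0(s-\z)}|h(s)|\dd s
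 \le\ee^{-kp_0(b-\z)}|z(b-)|+O(\varepsilon).
\end{equation}
Here the integral is $O(N/k+\norm{F}_{L_1})$. As $|z(b-)|\le N$, and as both $\ee^{-kp_0(b-a)}$ and $\int_a^b\ee^{-kp_0(b-\z)}\dd\z$ are $O(1/k)$, it follows that
\begin{equation}\label{eq:z2}
 |z(a+)|+\norm{z}_{L_1(a,b)}=O(\varepsilon).
\end{equation}

\emph{Step 2: the deviation, from left to right.} The entries of $y$ sum to zero, so
\[
 \Re\ip{Sy}{y}=\Re\big((y_1+y_3)\overline{(y_2+y_4)}\big)=-|y_1+y_3|^2\le0.
\]
Hence the absolutely continuous function $|y|$ satisfies $|y|'\le|h|\le C(|y|+|z|+|F|)$ almost everywhere on $(a,b)$. By Gronwall's inequality and \eqref{eq:z2},
\begin{equation}\label{eq:y}
 \sup_{(a,b)}|y|\lesssim|y(a+)|+\varepsilon.
\end{equation}

\emph{Step 3: from beam to beam.} Three entries of $Y(0)$ are $O(\varepsilon)$, and by \eqref{eq:z2} so is the sum $2z(0)$ of all four. Thus $Y(0)=O(\varepsilon)$.

Now suppose that $Y(a+)=O(\varepsilon)$ for the beam $I_j=(a,b)$. By \eqref{eq:y}, $y=O(\varepsilon)$ on $I_j$, and therefore
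\[
 Y(b-)=z(b-)\,e+O(\varepsilon).
\]
If $j=m$, one entry of the left hand side is $O(\varepsilon)$, so $z(b-)=O(\varepsilon)$. If $j<m$, then \eqref{eq:jump} gives
\[
 z(b+)=\ip{\Delta_je}{e}\,z(b-)+O(\varepsilon),\qquad\ip{\Delta_je}{e}>0.
\]
Here $z(b+)=O(\varepsilon)$, by \eqref{eq:z2} for the next beam, so again $z(b-)=O(\varepsilon)$. In both cases \eqref{eq:z} yields $z=O(\varepsilon)$ on $I_j$, and hence $Y=O(\varepsilon)$ on $I_j$. If $j<m$, then $Y(b+)=O(\varepsilon)$ by \eqref{eq:jump}, and we continue with the next beam. After $m$ steps we have $N=O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Clearly (1) implies (2), and (2) implies (3). Assume (3). By Proposition \ref{prop:eig} and the compactness of the resolvent, $\ii\R$ lies in the resolvent set of $\cA$. By continuity, $(\ii\beta-\cA)^{-1}$ is bounded uniformly for $|\beta|\le k_0^2$. For $|\beta|\ge k_0^2$ and $\hat f=(\ii\beta-\cA)\hat x$, Proposition \ref{prop:high} and Lemma \ref{lem:data} give
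\[
 \norm{\hat x}_\cX\lesssim\norm{\hat f}_\cX+\norm{\hat f}_\cX^{1/2}\norm{\hat x}_\cX^{1/2}.
\]
Thus $\norm{\hat x}_\cX\lesssim\norm{\hat f}_\cX$ by Young's inequality, and (1) follows from the Gearhart-Pr\"uss-Huang Theorem.

An affine function is zero if two of its traces vanish and these are not both derivatives. So the last assertion follows from Proposition \ref{prop:eig}.
\end{proof}

\begin{rmrk}\label{rem:cover}
In \cite[Theorem 3.7]{Aug}, the list of traces is
\[
 \fR x=\big(v(0),\ M(0),\ v'(0)\text{ or }M'(0),\ v(L)\text{ or }M'(L),\ v'(L)\text{ or }M(L)\big).
\]
It is admitted by Assumption \ref{ass:D}, and the first assertion of that theorem is the equivalence of (1) and (2). Its second assertion is stability for the lists containing $v'(0)$ and $M(L)$, or $M'(0)$ and $v'(L)$. These lists satisfy the last condition of Theorem \ref{thm:exp}. So do the four lists for which \cite[Theorem 3.4]{Aug} states asymptotic stability, and in those cases the stability is therefore exponential.
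\end{rmrk}

We finish with static feedback. Write $\Sym K=\frac12(K+K^*)$. Call $K\in\C^{2\times2}$ \emph{admissible} if it is diagonal with non-negative entries or if $\Sym K$ is positive definite. In both cases $|Ku|^2\lesssim\Re\ip{Ku}{u}$.

\begin{assumption}[Boundary and interconnection conditions]\label{ass:static}
The matrices $K^0\ne0$ and $K^1,\dots,K^{m-1}$ are admissible, and the following conditions are imposed.
\begin{itemize}
 \item[(D)] $(M(0),-M'(0))^{\mathsf T}=K^0\,(v'(0),v(0))^{\mathsf T}$.
 \item[(I)] $\fB_0^jx=0$ and $\fB^jx=-K^j\fC^jx$ for $j=1,\dots,m-1$.
 \item[(C)] The right end is pinned ($v=M=0$), free ($M=M'=0$), a shear hinge ($v'=M'=0$) or clamped ($v=v'=0$).
\end{itemize}
\end{assumption}

\begin{thrm}[Stability of Serially Connected Euler-Bernoulli Beams]\label{thm:beams}
Let Assumptions \ref{ass:R} and \ref{ass:static} hold. For all initial data $(\omega_0,\omega_1)\in H^2_{\mathrm{pw}}\times L_2$, equation \eqref{EB} with \textup{(D)}, \textup{(I)} and \textup{(C)} has a unique solution $\omega\in C([0,\infty);H^2_{\mathrm{pw}})$ in the semigroup sense, which depends continuously on the data. The estimate
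\[
 H(t)\le C\ee^{\eta t}H(0),\qquad t\ge0,
\]
holds with constants $C\ge1$ and $\eta<0$ independent of the data if and only if there is no affine function $v\ne0$ for which $x=(v,0)$ satisfies \textup{(D)}, \textup{(I)} and \textup{(C)}. In particular, it holds if $\Sym K^0$ is positive definite, and it holds if the right end is pinned or clamped.
\end{thrm}

\begin{proof}
Take $X_c=\{0\}$, $D_c=\diag(K^0,\dots,K^{m-1},0)$, $\fB^0x=(-M(0),M'(0))$ and $\fC^0x=(v'(0),v(0))$. Condition (C) makes one member of each of the pairs $(v,-M')$ and $(v',M)$ vanish at $L$. Let $\fB^mx$ consist of these two members and $\fC^mx$ of their partners. Then Assumption \ref{ass:P} holds with equality, by \eqref{eq:power} and \eqref{eq:junction}, and Assumption \ref{ass:C} holds by admissibility.

Put $(v,M)(t)=\cT(t)(\omega_1,EI\omega_0'')$ and $\omega(t)=\omega_0+\int_0^tv(s)\dd s$. The time integral of an orbit lies in $D(\cA)$, and $\cA$ maps it to the increment of the orbit. Hence $EI\omega_{\z\z}=M$, the solution $\omega$ has the stated regularity and dependence on the data, and $H=\frac12\norm{(v,M)}_X^2$.

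For $x\in D(\cA)$ and $u=\fC^0x$ we have $-\Re\ip{\cA x}{x}_X\ge\Re\ip{K^0u}{u}$. The right hand side dominates $|K^0u|^2=|M(0)|^2+|M'(0)|^2$. It also dominates one of $|v(0)|^2$ and $|v'(0)|^2$, and both if $\Sym K^0$ is positive definite. Together with the traces in (C), this gives Assumption \ref{ass:D}. By Proposition \ref{prop:eig}, $\ker\cA$ consists exactly of the pairs $(v,0)\in D(\cA)$ with $v$ affine. Theorem \ref{thm:exp} now gives the equivalence. In the two particular cases, $\fR x$ contains two traces of $v$ which are not both derivatives, so $v=0$.
\end{proof}

\begin{rmrk}
Theorem \ref{thm:beams} contains \cite[Theorem 3.11]{Aug}, once two misprints in the hypotheses of that theorem are corrected. First, (D) is printed there with $-K^0$, which by \eqref{eq:power} would supply energy. Second, the statement there allows a shear hinge together with $K^0=\diag(\gamma,0)$, $\gamma>0$. For $m=1$ this admits the solution $\omega(t,\z)=t$, whose energy is constant. The proof in \cite{Aug} does assume that $\Sym K^0$ is positive definite in this case.
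\end{rmrk}

\section{Conclusion}\label{sec:concl}

For a finite chain with piecewise Lipschitz, uniformly positive coefficients, and under Assumptions \ref{ass:P}, \ref{ass:C} and \ref{ass:D}, a non-zero equilibrium is the only obstruction to uniform exponential decay. The count of traces in Assumption \ref{ass:D} matches the modes of the resolvent equation. Three modes do not grow and are estimated from the left, while the fourth grows and is estimated from the right. A junction enters the estimate only through the size of $\Delta_j$ and the positive number $\ip{\Delta_je}{e}$. The jumps of $\rho$ and $EI$ thus affect the constants, but neither their direction nor their size can destroy exponential stability.

\end{document}
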